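# Parameter Noise and Global Convergence of Kinetic Interacting Particle Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle algorithms for maximum marginal likelihood estimation come with or without Brownian noise in the parameter. We determine what this noise achieves when the likelihood has several local maxima. For the Kinetic Interacting Particle Langevin Monte Carlo (KIPLMC) algorithms with $N$ particles and step size $\eta$, we prove that the root mean square distance to the global maximisers after $n$ steps is at most
$$C\big[\exp(-n\eta\, e^{-N(\Delta_\star+\delta)})+\eta+N^{-1/2}\big],$$
for any $\delta>0$. Neither $C$ nor the admissible step size depends on $N$. The exponent $\Delta_\star$ is sharp. It is the largest barrier of the marginal log-likelihood, however multimodal the posteriors are. We then show that with any smaller amount of parameter noise, leaving a local maximum takes exponentially longer, in every model satisfying our assumptions. Finally, without parameter noise, an arbitrarily shallow perturbation of the log-likelihood can make the algorithm abandon the global maximiser for a prescribed local one.

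## 1 Introduction

A latent variable model specifies a joint density $p_\theta(x,y)$ of a hidden variable $x\in\mathbb R^{d_x}$ and observed data $y$, indexed by $\theta\in\mathbb R^{d_\theta}$. Maximum marginal likelihood estimation asks for a minimiser of
$$\kappa(\theta)=-\log\int e^{-U(\theta,x)}\,dx,\qquad U(\theta,x)=-\log p_\theta(x,y).$$
The classical tool is the EM algorithm [2], which can stop at a local optimum. Particle algorithms replace its E-step by $N$ Langevin particles that evolve together with $\theta$. In particle gradient descent [3] and its momentum version MPGD [4], the parameter is driven only by the averaged gradient. In the interacting particle Langevin algorithm [5], and in the KIPLMC algorithms of Valsecchi Oliva and Akyildiz [1], it also receives Brownian noise of size $N^{-1/2}$.

The error bounds in [1, 5, 6] do not show a benefit of this noise, because their assumptions exclude non-global optima. In a two-well experiment, [1] finds that only the noised algorithms explore both wells, and its authors expect the noise to improve non-convex guarantees. There are two obstacles to proving this. The particles already inject Monte Carlo noise of the same order, which might be enough by itself. Also, transitions between wells take exponentially long, and discretisation errors act throughout that time.

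**Contributions.** We settle the question for potentials with Lipschitz gradient that are strongly convex at large distances.

**(C1)** We prove that KIPLMC1 and KIPLMC2 find a global maximiser up to an error $\mathcal O(\eta+N^{-1/2})$, with a step size independent of $N$, and we identify the exact exponential rate (Theorem 1). This also confirms the suggestion in [1, Remark 2] that the growth in $N$ of the KIPLMC2 bound is an artefact of its proof. A two-stage run reaches accuracy $\varepsilon$ in $\widetilde{\mathcal O}(\varepsilon^{-1})$ steps (Corollary 1).

**(C2)** We prove that any reduction of the parameter noise strictly increases the exponent of the time needed to leave a local maximum. This holds for every model in our class and every local maximum (Theorem 2).

**(C3)** We prove that the noiseless algorithm is not a global optimiser, even when the particles can push the parameter in every direction. Sharpening any nondegenerate local maximum by a narrow, arbitrarily shallow spike makes it the long-run output (Theorem 3).

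**Relations to existing work.** Replicating latent variables to lower the temperature goes back to [7, 8], for chains that preserve their target exactly. General non-convex bounds for unadjusted Langevin algorithms [9, 10, 11] have discretisation constants that are exponential in the inverse temperature, which here is $N$. They therefore require exponentially small step sizes.

For diffusions in fixed dimension, the role of the largest barrier is classical [12, 13, 14], and prefactors are known [15]. Large deviation theory also covers discrete time [16], overdamped mean-field diffusions [17] and finite-state mean-field systems [18]. Our problem combines growing dimension, degenerate noise and discrete time.

The closest precursor of (C2) is the non-strict comparison of two-temperature and equilibrium quasi-potentials for finite oscillator chains in [19]. That uneven temperatures can reverse the order of two wells is an observation of Landauer [20]. To our knowledge, none of (C1)–(C3) was known for a particle EM algorithm.

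Sections 2 and 3 describe the dynamics and the algorithms. Section 4 states the results, and the appendices contain the proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(\theta,r)$ for an open ball and $W_2$ for the Wasserstein-2 distance. Constants $C,c>0$ may change from line to line. They never depend on $N$ or $\eta$.

## 2 Technical Background

### 2.1 The kinetic interacting particle Langevin diffusion

Fix a friction $\gamma>0$ and a *noise level* $\tau\in[0,1]$. For $i=1,\dots,N$, consider
$$
\begin{aligned}
d\boldsymbol\theta_t&=\mathbf V_t\,dt,& d\mathbf V_t&=-\gamma\mathbf V_t\,dt-\frac1N\sum_{j=1}^N\nabla_\theta U(\boldsymbol\theta_t,\mathbf X^j_t)\,dt+\sqrt{\frac{2\gamma\tau}N}\,d\mathbf B^0_t,\\
d\mathbf X^i_t&=\mathbf V^i_t\,dt,& d\mathbf V^i_t&=-\gamma\mathbf V^i_t\,dt-\nabla_xU(\boldsymbol\theta_t,\mathbf X^i_t)\,dt+\sqrt{2\gamma}\,d\mathbf B^i_t,
\end{aligned}
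$$
with independent Brownian motions $\mathbf B^i$. The case $\tau=1$ is the diffusion of [1]. The case $\tau=0$ underlies MPGD with unit masses and a common friction.

Put $q=(\theta,N^{-1/2}X^1,\dots,N^{-1/2}X^N)$, define $v$ from the velocities in the same way, and let $z=(q,v)$. With $\bar U_N(q)=\frac1N\sum_iU(\theta,X^i)$, the system becomes
$$d\mathbf Z_t=\mathsf F(\mathbf Z_t)\,dt+(0,d\mathbf W_t),\qquad \mathsf F(q,v)=\big(v,-\gamma v-\nabla\bar U_N(q)\big),\tag{1}$$
where $\mathbf W=\sqrt{2\gamma/N}\,(\sqrt\tau\,\mathbf B^0,\mathbf B^1,\dots,\mathbf B^N)$.

Let $\pi_N\propto\exp(-N\bar U_N(q)-N|v|^2/2)$. Under $\pi_N$, the parameter has density proportional to $e^{-N\kappa}$. Given $\theta$, the pairs $(X^i,V^i)$ are independent with law
$$\nu_\theta=p_\theta(\cdot\mid y)\otimes\mathrm N(0,I).$$
For $\tau=1$, the law $\pi_N$ is invariant, and the stationary process is reversible up to a sign change of the velocities.

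### 2.2 Barriers of the marginal likelihood

Add a constant to $U$ so that $\min\kappa=0$. Let $\mathcal C$ be the set of critical points of $\kappa$ and $\Theta_\star$ the set of its global minimisers. Let $h(\theta,\theta')$ be the infimum, over continuous paths from $\theta$ to $\theta'$, of the maximum of $\kappa$ along the path. The largest barrier, and the barrier around a local minimiser $m$, are
$$\Delta_\star=\max_{i\in\mathcal C}\Big[\min_{j\in\Theta_\star}h(i,j)-\kappa(i)\Big],\qquad \Delta_m=\min_{j\in\mathcal C\setminus\{m\}}h(m,j)-\kappa(m).\tag{2}$$
Both depend only on the marginal likelihood.

## 3 Algorithms with Adjustable Parameter Noise

We use the two integrators of [1], with the parameter noise multiplied by $\sqrt\tau$. Their iterates are $Z_n=(q_n,v_n)$, with parameter component $\theta_n$.

### 3.1 Exponential Integrator (KIPLMC1)

Here $Z_{n+1}$ is obtained by solving (1) over one step of length $\eta$, with $\nabla\bar U_N$ frozen at $q_n$.

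### 3.2 A Splitting Scheme (KIPLMC2)

Let $\zeta_n,\zeta_n'$ be the integrals $\int_{t_1}^{t_2}e^{-\gamma(t_2-s)}d\mathbf W_s$ over the two halves of the step. The update is
$$
\begin{aligned}
v'&=e^{-\gamma\eta/2}v_n+\zeta_n-\tfrac\eta2\nabla\bar U_N(q_n),\qquad q_{n+1}=q_n+\eta v',\\
v_{n+1}&=e^{-\gamma\eta/2}\big(v'-\tfrac\eta2\nabla\bar U_N(q_{n+1})\big)+\zeta_n'.
\end{aligned}
$$

Below, "the algorithm" means either scheme. It is *started at $m$* if $\theta_0=m$, $V_0=0$ and the particles are drawn independently from $\nu_m$.

## 4 Nonasymptotic Analysis

### 4.1 Assumptions

**A1.** $U\in C^2$, and $\nabla U$ is $L$-Lipschitz.

**A2.** There are $\mu>0$ and $b\ge0$ such that, for all $u,u'\in\mathbb R^{d_\theta+d_x}$,
$$\langle u-u',\nabla U(u)-\nabla U(u')\rangle\ge\mu|u-u'|^2-b.$$

**A3.** The set $\mathcal C$ is finite, and $\nabla^2\kappa$ is positive definite on $\Theta_\star$.

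The setting of [1] is the case $b=0$. For $b>0$, both the marginal likelihood and the posteriors may have any finite number of modes. Assumption A3 is generic: by Sard's theorem, it holds after almost every linear tilt of $\kappa$. Theorem 3 uses one more condition.

**A4.** For every $\theta$ and every unit vector $e$, there is $x$ with $\langle e,\nabla_\theta U(\theta,x)\rangle<0$.

This condition favours the noiseless algorithm, since it lets the particles push $\theta$ in any direction. For example, A1, A2 and A4 hold for a prior $\mathrm N(\theta,\sigma^2I)$ on $x$, a ridge penalty on $\theta$, and a Student-$t$ or logistic likelihood.

### 4.2 The proof strategy

We compare the algorithm with the diffusion only over time windows whose length does not depend on $N$. This is why $\eta$ need not shrink with $N$.

In each window, with overwhelming probability, the system passes near a state in which $\theta$ is critical and the particles are in equilibrium. We bound the transition probabilities between these finitely many states up to factors $e^{\delta N}$. For $\tau=1$, the bounds give an approximate detailed balance, which suffices to select the global maximiser. A local analysis then gives the error $\eta+N^{-1/2}$.

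The upper bounds on transition probabilities come from the following inequality, which is of the type used in fluctuation theorems [21].

**Proposition 1.** *Under A1–A2, for measurable $f\ge0$ and $I_t=\int_0^t|\mathbf V_s|^2ds$,*
$$\mathbb E_{\pi_N}\big[f(\mathbf Z_t)\,e^{(1-\tau)\gamma NI_t}\big]\le e^{\gamma d_\theta t}\,\pi_N(f),\qquad \mathbb E_{\pi_N}\big[e^{\gamma NI_t/4}\big]\le e^{\gamma d_\theta t}.$$

*Proof.* See Appendix A.2.

For $\tau<1$, an escape therefore costs the barrier plus $(1-\tau)\gamma I_t$. We show that an escape cannot be slow enough to make the second term negligible.

### 4.3 Convergence bounds

#### 4.3.1 Global convergence with parameter noise

**Theorem 1.** *Assume A1–A3 and let $\tau=1$. For all $\delta,R_0>0$, there are $C,\eta_0>0$ such that, for all $N\ge1$, $\eta\le\eta_0$, $n\ge0$ and $|Z_0|\le R_0$,*
$$\mathbb E\big[\operatorname{dist}(\theta_n,\Theta_\star)^2\big]^{1/2}\le C\Big[\exp\big(-n\eta\,e^{-N(\Delta_\star+\delta)}\big)+\eta+N^{-1/2}\Big].\tag{3}$$

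*The exponent is sharp. Suppose that $\Delta_\star>0$, and start the algorithm at a point attaining the maximum in (2). There is $\varrho>0$ such that, for $\eta\le\eta_0$ and with probability tending to one as $N\to\infty$,*
$$\operatorname{dist}(\theta_n,\Theta_\star)\ge\varrho\quad\text{whenever } n\eta\le e^{N(\Delta_\star-\delta)}.$$

*Proof.* See Appendix C.1.

The last two terms of (3) have the same order as in the strongly convex bound [1, Theorem 1]. The exponential cost can be paid with a fixed number of particles.

**Corollary 1.** *Assume A1–A3, and let $\tau=1$ and $\alpha\in(0,1)$. There are $N_1,\eta_1,n_1$ such that the following holds for all $\varepsilon\in(0,1/2)$. Run $n_1$ steps of size $\eta_1$ with $N_1$ particles. Copy each particle equally often to obtain $N\asymp\varepsilon^{-2}$ particles, and run $\mathcal O(\varepsilon^{-1}\log\varepsilon^{-1})$ further steps of size $\eta\asymp\varepsilon$. Conditionally on a first-stage event of probability at least $1-\alpha$, the root mean square distance to $\Theta_\star$ is at most $\varepsilon$.*

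*Proof.* See Appendix C.2.

#### 4.3.2 Less noise gives exponentially slower escape

Let $S_\varrho$ be the first time $n\eta$ at which $\theta_n$ is within $\varrho$ of $\mathcal C\setminus\{m\}$.

**Theorem 2.** *Assume A1–A3. Let $m$ be a local minimiser of $\kappa$ with $\mathcal C\ne\{m\}$, and start the algorithm at $m$.*

*(i) If $\tau=1$, then for all $\delta,\varrho>0$ and all sufficiently small $\eta$,*
$$\lim_{N\to\infty}\mathbb P\big(S_\varrho\le e^{N(\Delta_m+\delta)}\big)=1.$$

*(ii) There is $c_0=c_0(U,\gamma,m)>0$ such that, for every $\tau<1$ and all sufficiently small $\varrho$ and $\eta$,*
$$\lim_{N\to\infty}\mathbb P\big(S_\varrho\le e^{N(\Delta_m+c_0(1-\tau))}\big)=0.$$

*Proof.* See Appendix C.3.

If $\kappa$ has one global minimiser, one other local minimiser $m$ and one saddle, then $\Delta_m=\Delta_\star$. Over an exponentially wide range of run lengths, KIPLMC has then converged while its noiseless version has not left the wrong well.

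#### 4.3.3 Without noise the wrong maximiser can be selected

**Theorem 3.** *Assume A1–A4. Let $m\notin\Theta_\star$ be a critical point with $\nabla^2\kappa(m)\succ0$, and let $0<\delta<\kappa(m)$. There are $\tau_0>0$ and a smooth function $D:\mathbb R^{d_\theta}\to[-\delta,0]$, supported in $B(m,\delta)$, with the following properties.*

*(i) The potential $U(\theta,x)+D(\theta)$ satisfies A1–A3. It has the same posteriors and the same sets $\mathcal C$ and $\Theta_\star$ as $U$.*

*(ii) For $\tau\in[0,\tau_0]$ and $R_0>0$, there are $C,\eta_0$ such that the algorithm for $U+D$ satisfies*
$$\mathbb P(|\theta_n-m|>\delta)\le C\big[e^{-N}+\exp(-n\eta\,e^{-CN})\big]$$
*for all $N$, $n$, $\eta\le\eta_0$ and $|Z_0|\le R_0$.*

*Proof.* See Appendix C.4.

The conclusion holds even from a start at the global maximiser, and however poor $m$ is. On the same model, Theorem 1 shows that $\tau=1$ gives the correct answer.

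**Remark 1.** The proofs of Theorems 2(ii) and 3 use the integrator only through its Markov property and the expansion (5) below. That expansion survives if gradients are evaluated at points displaced by $\mathcal O(\eta)$. Both results therefore also cover the gradient correction of MPGD.

## 5 Conclusions

The parameter noise of KIPLMC vanishes as $N\to\infty$, yet it decides both the speed of escape and the long-run output. With it, the convex error bound extends to multimodal likelihoods at a fixed step size. Without it, escape is exponentially slower and a sharp local maximum can be preferred to the global one.

Our constants are not explicit, and they depend on the dimensions and on the posteriors. We have also not determined the exact escape exponent for $\tau<1$.

## References

1. P. F. Valsecchi Oliva, Ö. D. Akyildiz. Kinetic interacting particle Langevin Monte Carlo. arXiv:2407.05790.
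2. A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
3. J. Kuntz, J. N. Lim, A. Johansen. Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*, 2023.
4. J. N. Lim, J. Kuntz, S. Power, A. Johansen. Momentum particle maximum likelihood. *ICML*, 2024.
5. Ö. D. Akyildiz, F. Crucinio, M. Girolami, T. Johnston, S. Sabanis. Interacting particle Langevin algorithm for maximum marginal likelihood estimation. *ESAIM Probab. Stat.*, 2025.
6. R. Caprio, J. Kuntz, S. Power, A. Johansen. Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *JMLR*, 2025.
7. A. Doucet, S. Godsill, C. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Stat. Comput.*, 2002.
8. C. Gaetan, J.-F. Yao. A multiple-imputation Metropolis version of the EM algorithm. *Biometrika*, 2003.
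9. M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics. *COLT*, 2017.
10. X. Gao, M. Gürbüzbalaban, L. Zhu. Global convergence of stochastic gradient Hamiltonian Monte Carlo for nonconvex stochastic optimization. *Oper. Res.*, 2022.
11. Ö. D. Akyildiz, S. Sabanis. Nonasymptotic analysis of stochastic gradient Hamiltonian Monte Carlo under local conditions for nonconvex optimization. *JMLR*, 2024.
12. M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 2012.
13. R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.
14. P. Monmarché. Hypocoercivity in metastable settings and kinetic simulated annealing. *PTRF*, 2018.
15. S. Lee, M. Ramil, I. Seo. Eyring–Kramers law for the underdamped Langevin process. arXiv:2503.12610.
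16. Y. Kifer. A discrete-time version of the Wentzell–Freidlin theory. *Ann. Probab.*, 1990.
17. D. Dawson, J. Gärtner. Large deviations, free energy functional and quasi-potential for a mean field model of interacting diffusions. *Mem. AMS*, 1989.
18. S. Yasodharan, R. Sundaresan. Large-time behaviour and the second eigenvalue problem for finite-state mean-field interacting particle systems. *Adv. Appl. Probab.*, 2023.
19. L. Rey-Bellet, L. Thomas. Asymptotic behavior of thermal nonequilibrium steady states for a driven chain of anharmonic oscillators. *Comm. Math. Phys.*, 2000.
20. R. Landauer. Inadequacy of entropy and entropy derivatives in characterizing the steady state. *Phys. Rev. A*, 1975.
21. J. Kurchan. Fluctuation theorem for stochastic dynamics. *J. Phys. A*, 1998.
22. A. Guillin, F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations*, 2012.
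23. L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 1993.
24. J. Hendrickx, J. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control*, 2013.
25. P. Monmarché. Long-time propagation of chaos and exit times for metastable mean-field particle systems. Preprint, 2025.
26. P. Cattiaux, A. Guillin, L. Wu. A note on Talagrand's transportation inequality and logarithmic Sobolev inequality. *PTRF*, 2010.
27. F. Otto, M. Reznikoff. A new criterion for the logarithmic Sobolev inequality and two applications. *J. Funct. Anal.*, 2007.
28. C. Villani. Hypocoercivity. *Mem. AMS*, 2009.
29. A. Guillin, P. Monmarché. Uniform long-time and propagation of chaos estimates for mean field kinetic particles in non-convex landscapes. *J. Stat. Phys.*, 2021.
30. F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
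31. N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *PTRF*, 2015.
32. J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.

# Appendix

We assume A1–A3 throughout. "For large $N$" means above a threshold that may depend on the quantities already fixed, but not on $\eta$ or on the starting point within the stated set. The constants in Appendix A are uniform in $\tau\in[0,1]$.

## A Preliminary results

### A.1 Known results and basic notation

We use four known facts. LSI stands for logarithmic Sobolev inequality.

**(F1)** [26, 9] If a potential $\Phi$ on $\mathbb R^d$ satisfies A1–A2, then the law proportional to $e^{-\Phi}$ satisfies an LSI with a constant depending only on $d,L,\mu,b$.

**(F2)** [27] Let a law on a product of two Euclidean spaces have a potential with bounded mixed Hessian. Suppose that one marginal and the corresponding conditional laws satisfy uniform LSIs. Then the joint law satisfies an LSI whose constant depends only on these three bounds.

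**(F3)** Suppose that $\|\nabla^2\Phi\|_{\rm op}\le L$ and that $e^{-\Phi}$ satisfies an LSI. The kinetic Langevin semigroup $P_t$ and its invariant law $\pi$ then satisfy
$$W_2(\rho P_t,\pi)\le Ce^{-ct}W_2(\rho,\pi),$$
where $C,c$ depend only on $L$, $\gamma$ and the LSI constant. This combines entropy decay [28], in the dimension-free form used in [29], with the bound $\mathrm{KL}(\rho P_1|\pi)\le CW_2^2(\rho,\pi)$ from [22] and Talagrand's inequality [30]. It extends from smooth to $C^2$ potentials by mollification.

**(F4)** [31] Empirical measures of independent samples converge to their law in mean square $W_2$ distance, uniformly over laws on $\mathbb R^d$ with bounded fifth moments.

By (F1), the posteriors satisfy an LSI uniformly in $\theta$. Poincaré's inequality then shows that
$$\nabla^2\kappa=\nu_\theta(\nabla_\theta^2U)-\operatorname{Cov}_{\nu_\theta}(\nabla_\theta U)$$
is bounded. Talagrand's inequality and the LSI show that $\theta\mapsto\nu_\theta$ is Lipschitz in $W_2$.

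The gradient of $\bar U_N$ is $L$-Lipschitz [1, Lemma A.3], and $|\nabla\bar U_N(0)|=|\nabla U(0)|$. Averaging A2 over the particles gives
$$\langle q,\nabla\bar U_N(q)\rangle\ge\tfrac\mu2|q|^2-C.$$
Integration by parts now shows that the second moments of $\pi_N$ are bounded uniformly in $N$.

For a state $z$ and a parameter value $\vartheta$, define
$$\mathsf d(z,\vartheta)^2=|\theta-\vartheta|^2+|V|^2+W_2^2\Big(\frac1N\sum_i\delta_{(X^i,V^i)},\nu_\vartheta\Big),\qquad \mathcal N(\vartheta,r)=\{z:\mathsf d(z,\vartheta)<r\}.$$
The function $\mathsf d$ is $1$-Lipschitz in $z$ and Lipschitz in $\vartheta$. Each set $\mathcal N(\vartheta,r)$ is invariant under relabelling the particles and under reversing all velocities. Any two of its points are within distance $2r$ after a relabelling. For bounded $\vartheta$ and fixed $r\le1$, Laplace's method and (F4) give
$$e^{-N\kappa(\vartheta)-o(N)}\le\pi_N(\mathcal N(\vartheta,r))\le e^{-N(\kappa(\vartheta)-Cr)+o(N)}.\tag{4}$$

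### A.2 Proof of Proposition 1

Replace the friction acting on $\mathbf V$ by a constant $g$, keeping the noise fixed. Write $\mathsf F_g$ for the new drift and $\mathbb E^g$ for the corresponding expectation. The divergence of $\mathsf F_g$ is $-\ell$, where $\ell=gd_\theta+\gamma Nd_x$. Put $k=(g-\tau\gamma)(N|V|^2-d_\theta)$.

For a fixed noise path, the map $\mathbf Z_0\mapsto\mathbf Z_t$ is a diffeomorphism with Jacobian $e^{-\ell t}$. Its inverse is the flow $\check Z$ with drift $-\mathsf F_g$, driven by the time-reversed noise. Changing variables gives
$$\mathbb E^g_{\pi_N}\Big[f(\mathbf Z_t)e^{\int_0^tk(\mathbf Z_s)ds}\Big]=\int f(z)\,\mathbb E_z\Big[\pi_N(\check Z_t)\,e^{\ell t+\int_0^tk(\check Z_s)ds}\Big]dz.$$
Differentiating the density $\pi_N$ shows that the generator $\check{\mathcal L}$ of $\check Z$ satisfies $(\check{\mathcal L}+\ell+k)\pi_N=0$. The expression inside the last expectation is therefore a nonnegative local martingale, and the right side is at most $\pi_N(f)$. Taking $g=\gamma$ proves the first inequality.

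Taking $g=(1+\tau)\gamma$ gives $\mathbb E^g_{\pi_N}e^{\gamma NI_t}\le e^{\gamma d_\theta t}$. By Girsanov's theorem, the original law has density $e^{M-\langle M\rangle/2}$ with respect to this one, where $M$ is a local martingale with $\langle M\rangle=\tau\gamma NI_t/2$. Cauchy–Schwarz yields
$$\mathbb E_{\pi_N}e^{\gamma NI_t/4}\le\big(\mathbb E^g_{\pi_N}e^{2M-2\langle M\rangle}\big)^{1/2}\big(\mathbb E^g_{\pi_N}e^{\langle M\rangle+\gamma NI_t/2}\big)^{1/2}\le e^{\gamma d_\theta t/2}.\qquad\square$$

### A.3 Discretisation and moments

**Lemma A.1.** *Start the algorithm and the diffusion at the same point $z$, with the same noise.*

*(a) For all $T,R,\beta,\delta>0$, there is $\eta_0$ with the following property. If $\eta\le\eta_0$ and $|z|\le R$, then with probability at least $1-e^{-\beta N}$ we have $|Z_k-\mathbf Z_t|\le\delta$ whenever $t\le T$ and $|k\eta-t|\le\eta$.*

*(b) For $\eta\le1$ and $k\eta\le T$, we have $\mathbb E[|Z_k-\mathbf Z_{k\eta}|^2]^{1/2}\le C_T(1+|z|)\eta$.*

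*(c) For small $\eta$ and all $t,u\ge0$,*
$$\mathbb P\Big(\max_{k\eta\in[t,t+1]}|Z_k|>C(1+|z|+u)\Big)\le e^{-Nu^2}.$$
*The same bound holds for $\sup_{s\in[t,t+1]}|\mathbf Z_s|$.*

*Proof.* Let $\omega_k=\sup_{s\le\eta}|\mathbf W_{k\eta+s}-\mathbf W_{k\eta}|$ and $\Omega=\sup_{s\le T+2}|\mathbf W_s|$. Expand the exponentials in the updates and integrate the stochastic integrals by parts. Both schemes, and also the sequence $\mathbf Z_{k\eta}$, satisfy
$$Z_{k+1}=Z_k+\eta\mathsf F(Z_k)+(0,\mathbf W_{(k+1)\eta}-\mathbf W_{k\eta})+M_k+R_k.\tag{5}$$
Here $M_k$ is a linear function of the noise in step $k$, with $|M_k|\le C\eta\omega_k$, and $|R_k|\le C\eta^2(1+|Z_k|+\omega_k)$.

Grönwall's lemma bounds both processes by $C_T(1+|z|+\Omega)$. Writing $M_k'$ for the term of the diffusion, it also gives
$$\max_{k\eta\le T+1}|Z_k-\mathbf Z_{k\eta}|\le C_T\Big(\eta(1+|z|+\Omega)+\max_{k\eta\le T+1}\Big|\sum_{j<k}(M_j-M_j')\Big|\Big).$$
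Since $\mathbf W$ has dimension $\mathcal O(N)$, Doob's inequality gives
$$\mathbb E\exp\Big(\frac{cN}t\sup_{s\le t}|\mathbf W_s|^2\Big)\le e^{CN}.\tag{6}$$
The differences $M_j-M_j'$ are independent and centred, with second moments $\mathcal O(\eta^3)$. This proves (b).

The distance in (a) is at most $C_T(\eta(1+|z|)+\max_k\omega_k)$. By (6),
$$\mathbb P\big(\max_k\omega_k>u\big)\le C_T\,\eta^{-1}e^{CN-cNu^2/\eta},$$
which proves (a).

For (c), let $\mathcal V=\bar U_N(q)+\frac12|v|^2+\frac\gamma2\langle q,v\rangle+\frac{\gamma^2}4|q|^2+C$. It is comparable to $1+|z|^2$, and
$$\langle\mathsf F,\nabla\mathcal V\rangle=-\tfrac\gamma2\big(|v|^2+\langle q,\nabla\bar U_N\rangle\big)\le-c\mathcal V+C.\tag{7}$$
The flow of $\mathsf F$ is thus bounded by $C(1+e^{-ct}|z|)$. By (5), either process stays within $C_T(\eta(1+|z|)+\Omega)$ of this flow. For a sufficiently long fixed block and small $\eta$, the norm at the end of the block is therefore at most $|z|/2+C(1+\Omega)$.

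Iterating bounds the maximum in (c) by $C(1+|z|+\bar\Omega)$, where $\bar\Omega$ is a convex combination of copies of $\Omega$. Jensen's inequality and (6) finish the proof. ∎

### A.4 The cost of climbing

Fix $t_0\in(0,1]$. Let $\hat{\mathbb P}_z$ be the law of the diffusion with noise level $1$ on $[0,t_0]$ and $\tau$ afterwards. We can construct it by adding an independent parameter noise on $[0,t_0]$. By Grönwall's lemma:

**(★)** On an event of probability at least $1/2$ that is independent of $\mathbf Z$, the two processes differ by at most $C_TN^{-1/2}$ on $[0,T]$.

The next lemma is a Harnack inequality in the style of [22].

**Lemma A.2.** *Let the event $A$ depend only on the path after $t_0$, and let $\alpha\in(0,1)$. With $C=C(t_0,L,\gamma)$,*
$$\hat{\mathbb P}_z(A)\le e^{CN|z-z'|^2/\alpha}\,\hat{\mathbb P}_{z'}(A)^{1-\alpha}.$$
*If $A$ is also invariant under relabelling, and $z,z'\in\mathcal N(\vartheta,r)$ with $r\le1/2$, then*
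$$\hat{\mathbb P}_z(A)\le e^{CrN}\,\hat{\mathbb P}_{z'}(A)^{1-r}.\tag{8}$$

*Proof.* Let $\phi$ be the cubic polynomial for which $(\phi,\dot\phi)$ equals $z'-z$ at time $0$ and vanishes at $t_0$. Extend it by zero. The process $\mathbf Z+(\phi,\dot\phi)$ starts at $z'$ and agrees with $\mathbf Z$ after $t_0$. It solves the same equation with the extra force
$$\ddot\phi+\gamma\dot\phi+\nabla\bar U_N(q+\phi)-\nabla\bar U_N(q),$$
which is bounded by $C|z-z'|$. The Girsanov martingale removing this force has quadratic variation at most $CN|z-z'|^2$. Hölder's inequality gives the first claim. For (8), relabel the particles and take $\alpha=r$. ∎

**Lemma A.3.** *Let $G_t=\kappa(\boldsymbol\theta_t)+(1-\tau)\gamma I_t$. For all $\vartheta$, $H$ and $\delta>0$, there is $r>0$ such that, for every $T$, for large $N$ and $z\in\mathcal N(\vartheta,r)$,*
$$\mathbb P_z\Big(\sup_{t\le T}G_t\ge H\Big)\le e^{-N(H-\kappa(\vartheta)-\delta)}.$$

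*Proof.* We may assume $\delta<H-\kappa(\vartheta)$. By Lemma A.1(c), there is $R$, independent of $T$, such that the event $E=\{\sup_{t\le T}|\mathbf Z_t|\le R\}$ fails with probability at most $e^{-NH}$, for large $N$ and $z\in\mathcal N(\vartheta,1)$. Choose $t_0$ and $r$ so small that, on $E$, we have $\gamma I_{t_0}\le\delta/5$ and $G_t<H$ for $t\le t_0$.

Let $G_t'=G_t-(1-\tau)\gamma I_{t_0}$. On $E$, this is Lipschitz in $t$, uniformly in $N$. So there is a finite set of times in $[t_0,T]$, independent of $N$, such that $E\cap\{\sup G\ge H\}$ forces $G'_t\ge H-2\delta/5$ at one of them. Fix such a time and put $A=\{G_t'\ge H-3\delta/5\}$. By (★), for large $N$,
$$\mathbb P_z(E,\ G'_t\ge H-2\delta/5)\le2\hat{\mathbb P}_z(A).$$

Under $\hat{\mathbb P}_{\pi_N}$, the state at time $t_0$ has law $\pi_N$. Apply Proposition 1 to $f=e^{N\min(\kappa,H)}$, for which $\pi_N(f)=e^{o(N)}$. Markov's inequality gives $\hat{\mathbb P}_{\pi_N}(A)\le e^{-N(H-3\delta/5)+o(N)}$. By (4), some $z'\in\mathcal N(\vartheta,r)$ satisfies
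$$\hat{\mathbb P}_{z'}(A)\le e^{-N(H-\kappa(\vartheta)-3\delta/5)+o(N)}.$$
For $r$ small enough, independently of $T$, inequality (8) gives $\hat{\mathbb P}_z(A)\le e^{-N(H-\kappa(\vartheta)-4\delta/5)}$. Sum over the finite set of times. ∎

### A.5 Returns to the critical points

**Lemma A.4.** *For all $R,\beta,r>0$, there is $T$ such that, for large $N$ and $|z|\le R$, the diffusion visits $\bigcup_{i\in\mathcal C}\mathcal N(i,r)$ before time $T$ with probability at least $1-e^{-\beta N}$.*

*Proof.* There are $R'$ and $I_\star$, independent of $T$, such that for large $N$
$$\sup_{t\le T}|\mathbf Z_t|\le R'\quad\text{and}\quad I_T-I_1\le I_\star\tag{9}$$
with probability at least $1-e^{-(\beta+1)N}$. The first bound is Lemma A.1(c).

For the second, take $t_0=1$ and $A=\{I_T-I_1>I_\star/2\}$. Proposition 1 gives $\hat{\mathbb P}_{\pi_N}(A)\le e^{\gamma d_\theta T-\gamma NI_\star/8}$. A ball of fixed radius has $\pi_N$-mass at least $1/2$. Lemma A.2 with $\alpha=1/2$ therefore gives $\hat{\mathbb P}_z(A)^2\le2e^{CN}\hat{\mathbb P}_{\pi_N}(A)$. Take $I_\star$ large and use (★).

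Now split $[1,T]$ into $J$ windows of length $T_1+1$. Consider a window that starts in $\{|z|\le R'\}$ with parameter $\vartheta$, and measure time from its start. Run auxiliary particles with the same initial states and noises, but with the parameter frozen at $\vartheta$. Let $\tilde\nu_t$ be their empirical measure. Let $\chi$ be the translate to $(T_1,T_1+1)$ of a fixed smooth bump of integral one, and put
$$\Psi=\int_{T_1}^{T_1+1}W_2(\tilde\nu_t,\nu_\vartheta)\,dt+\sqrt{\frac{2\gamma\tau}N}\,\Big|\int\chi\,d\mathbf B^0\Big|.$$

Fix $\epsilon>0$. The auxiliary particles are independent, so at each time they can be coupled separately to independent samples from $\nu_\vartheta$. By (F3) and (F4), $\mathbb E\Psi\le\epsilon/2$ when $T_1$ and $N$ are large. As a function of the Brownian motions, $\Psi$ is $C_{T_1}N^{-1/2}$-Lipschitz in the Cameron–Martin norm. Gaussian concentration gives $\mathbb P(\Psi>\epsilon)\le e^{-c_1N}$ for some $c_1>0$.

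By the Markov property, the probability that at least $J/2$ windows start in the ball and have $\Psi>\epsilon$ is at most $2^Je^{-c_1NJ/2}$. Take $J$ large. With probability at least $1-e^{-\beta N}$, (9) holds and some window has both $\Psi\le\epsilon$ and $\int|\mathbf V|^2\le2I_\star/J$.

In that window, $\boldsymbol\theta$ stays within $C_{T_1}J^{-1/2}$ of $\vartheta$. By Grönwall's lemma, the true particles stay within $C_{T_1}J^{-1/2}$ of the auxiliary ones. So for $J$ large,
$$\int_{T_1}^{T_1+1}\mathsf d(\mathbf Z_t,\vartheta)\,dt\le2\epsilon.$$
The averaged gradient acting on $\mathbf V$ is within $L\,\mathsf d(\mathbf Z_t,\vartheta)$ of $\nabla\kappa(\vartheta)$. Testing the equation for $\mathbf V$ against $\chi$ therefore gives $|\nabla\kappa(\vartheta)|\le C\epsilon$, with $C$ independent of $T_1$. For small $\epsilon$, compactness places $\vartheta$ as close as we wish to some $i\in\mathcal C$. Hence $\mathbf Z_t\in\mathcal N(i,r)$ at some time in the window. ∎

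### A.6 Crossing a barrier

For a nonempty proper subset $A\subset\mathcal C$, put $h(A)=\min\{h(i,j):i\in A,\ j\in\mathcal C\setminus A\}$.

**Lemma A.5.** *Let $\tau=1$. There is $C$ such that, for every small $r$, there is $T_1\ge1$ for which the following holds for every $T\ge T_1$ and large $N$.*

*(a) For $i\in\mathcal C$, $z\in\mathcal N(i,2r)$ and $t\in[1,T]$, we have $\mathbb P_z(\mathbf Z_t\in\mathcal N(i,r/2))\ge e^{-CrN}$.*

*(b) For each $A$, there are $i\in A$ and $j\in\mathcal C\setminus A$ such that, for $z\in\mathcal N(i,r)$ and $t\in[T_1,T]$,*
$$\mathbb P_z(\mathbf Z_t\in\mathcal N(j,r/2))\ge e^{-N(h(A)-\kappa(i)+Cr)}.$$

*Proof.* (a) Start the diffusion at $i$. Compare it with the process in which $(\theta,V)$ is frozen at $(i,0)$ and the particles are stationary. The averaged gradient of that process is $\mathcal O(N^{-1/2})$ in $L^2$, because $\nabla\kappa(i)=0$. Grönwall's lemma and (F4) give $\sup_{t\le T}\mathbb E\,\mathsf d(\mathbf Z_t,i)\to0$. For each $t$, the event in (a) thus has probability at least $1/2$ from some point of $\mathcal N(i,2r)$. Apply (8) with $t_0=1$.

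(b) Choose a path from $A$ to $\mathcal C\setminus A$ on which $\kappa\le h(A)+r$. Subdivide it by points $\vartheta_0,\dots,\vartheta_p$, so finely that $\mathcal N(\vartheta_l,r)\subset\mathcal N(\vartheta_{l+1},2r)$. Let $T_2-1$ be the time given by Lemma A.4 for a ball containing these sets.

We claim that each $l$ has a label $i_l\in\mathcal C$ with
$$\mathbb P_z(\mathbf Z_{T_2}\in\mathcal N(i_l,r))\ge e^{-CrN}\qquad\text{for all }z\in\mathcal N(\vartheta_l,2r).\tag{10}$$
For a single $z$, Lemma A.4 shows that some $\mathcal N(i_l,r)$ is visited with probability at least $1/(2|\mathcal C|)$. Part (a) and the strong Markov property give (10) at this $z$, and (8) extends it to the whole set. By (a), the endpoints can be labelled by themselves.

There is therefore an $l$ with $i=i_l\in A$ and $j=i_{l+1}\notin A$. From every point of $E=\mathcal N(\vartheta_l,r)$, each of $\mathcal N(i,r)$ and $\mathcal N(j,r)$ is reached at time $T_2$ with probability at least $e^{-CrN}$. These sets are invariant under velocity reversal, so
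$$\int_{\mathcal N(i,r)}\mathbb P_z(\mathbf Z_{T_2}\in E)\,d\pi_N=\int_E\mathbb P_z(\mathbf Z_{T_2}\in\mathcal N(i,r))\,d\pi_N\ge e^{-CrN}\pi_N(E).$$
By (4), some point of $\mathcal N(i,r)$ reaches $E$ with probability at least $e^{-N(h(A)-\kappa(i)+Cr)}$. By (8), all of its points do, with a larger $C$. Go from $E$ to $\mathcal N(j,r)$ and then use (a). This proves (b) with $T_1=2T_2+1$. ∎

## B Reduction to the critical points

Let $\theta(t)$ be the linear interpolation with $\theta(n\eta)=\theta_n$. Fix a small $r$ and times $T_0<T$, where $T$ is a multiple of $\eta$.

Let $\sigma_k$ be the first grid time in $[kT,kT+T_0]$ at which the algorithm lies in some $\mathcal N(i,r)$, $i\in\mathcal C$, and let $\xi_k$ be that critical point. If there is no such time, put $\xi_k=\partial$. Write $\mathbb P_k$ for probability conditional on the past at $\sigma_k$. Put
$$a_i=e^{-N\kappa(i)},\qquad a(A)=\sum_{i\in A}a_i,\qquad K=|\mathcal C|.$$

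**Proposition B.1.** *Fix $R_0,\beta,\delta_1>0$ and a finite set $\mathcal H\subset\mathbb R$, and put $\Lambda=e^{\delta_1N}$. For every small $r$ there is $T_0$, and for every large $T'$ there are $\eta_0,N_0$, such that the following holds when $\eta\le\eta_0$, $N\ge N_0$, $|Z_0|\le R_0$ and $T=\eta\lceil T'/\eta\rceil$.*

*(B1) $\mathbb P(\xi_k=\partial)\le e^{-\beta N}$ for every $k$.*

*(B2) On $\{\xi_k=i\}$, for $H\in\mathcal H$ and $j\in\mathcal C$,*
$$a_i\,\mathbb P_k\Big(\max_{[\sigma_k,(k+2)T]}\kappa(\theta(t))\ge H\Big)\le\Lambda e^{-NH},\qquad a_i\,\mathbb P_k(\xi_{k+1}=j)\le\Lambda e^{-Nh(i,j)}.$$

*(B3) If $\tau=1$, then $\mathbb P_k(\xi_{k+1}=i)\ge\Lambda^{-1}$ on $\{\xi_k=i\}$. Moreover, each nonempty proper $A\subset\mathcal C$ contains an $i$ such that, on $\{\xi_k=i\}$,*
$$a_i\,\mathbb P_k(\xi_{k+1}\in\mathcal C\setminus A)\ge\Lambda^{-1}e^{-Nh(A)}.$$

*Proof.* Lemma A.1(c) confines the state at time $kT$ to a fixed ball, outside an event of probability $e^{-(\beta+1)N}$. Take $T_0$ from Lemma A.4 for this ball, with radius $r/2$ and exponent $\beta+1$. Lemma A.1(a) then gives (B1).

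For (B2), apply Lemma A.3 at slightly lower levels, followed by Lemma A.1(a) with an exponent larger than all these levels. The second inequality uses that a path from $B(i,r)$ to $B(j,r)$ reaches the level $h(i,j)-Cr$. The radius in Lemma A.3 does not depend on the time horizon, so $r$ can be chosen before $T_0$ and $T'$.

For (B3), take $T'\ge T_0+T_1$. Apply Lemma A.5 with $t=(k+1)T-\sigma_k$, and then Lemma A.1(a). ∎

The sequence $(\xi_k)$ is not Markov. We control it with the concave curves of Lovász and Simonovits [23], using rapidly decreasing weights as in [24].

Let $x_1<\dots<x_l$ be the distinct values of $a(A)$ over nonempty proper subsets, so that $l\le2^K$. Put $\Gamma=4K^2\Lambda^3$ and $w_k(A)=\mathbb P(\xi_k\in A)$. For positive coefficients with $s_j\ge\Gamma s_{j+1}$, define
$$\varphi(x)=s_{l+1}x+\sum_{j\le l}s_j\min(x,x_j).$$

**Lemma B.2.** *Let $\tau=1$, and suppose that $w_k(A)\le\varphi(a(A))$ for all $A\subset\mathcal C$. If $a(A)=x_j$, then*
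$$w_{k+1}(A)\le\varphi(x_j)+e^{-\beta N}-\frac{s_j}{2\Lambda^2}e^{-Nh(A)}.$$

*Proof.* Let $f_i=\mathbb P(\xi_{k+1}\in A\mid\xi_k=i)$. If $w_k(\{i\})=0$, define $f_i$ by restarting the algorithm in $\mathcal N(i,r)$ at time $kT$. With $A_u=\{i:f_i>u\}$,
$$w_{k+1}(A)\le e^{-\beta N}+\int_0^1w_k(A_u)\,du\le e^{-\beta N}+\int_0^1\varphi(a(A_u))\,du.$$
Concavity gives
$$\varphi(x)\le\varphi(x_j)+\frac{2s_j}\Gamma(x-x_j)_+-s_j(x_j-x)_+.$$
By (B2),
$$\int_0^1(a(A_u)-x_j)_+\,du\le\sum_{i\notin A}a_if_i\le K^2\Lambda e^{-Nh(A)}.$$

By (B3), $f\le1-\Lambda^{-1}$ outside $A$, and some $i\in A$ has $a_i(1-f_i)\ge\Lambda^{-1}e^{-Nh(A)}$. For $u>1-(1-f_i)/\Lambda$ we therefore have $A_u\subset A\setminus\{i\}$. Hence
$$\int_0^1(x_j-a(A_u))_+\,du\ge\Lambda^{-2}e^{-Nh(A)}.$$
Combining these bounds proves the l
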